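# Smallest Backdoors of Equivalent Default Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong backdoors that Fichte, Meier, and Schindler introduced for default logic depend on how a theory is written. We ask how small a backdoor can be made by rewriting the theory. The new theory may use hidden variables and have any size. For every set of facts over $n$ visible variables, its consistent extensions must yield the same sets of visible variables as before. We characterise the optimum for the target classes MONOTONE and POSITIVE-UNIT. For deterministic theories, which yield at most one such set per input, it is $\lceil\log c\rceil$, where $c$ is the arc-chromatic number of a digraph that records retractions. The optimum is always at most $\lceil\log n\rceil+1$, and this is tight up to an additive constant. For theories that compute a function from input variables to separate output variables it is at most $\lceil\log\log(n+2)\rceil$, whereas acyclic logic programs can require $\Omega(\log n)$. For deterministic theories, deciding whether the optimum is at most $k$ is $\Pi_3^{\mathrm P}$-complete for $k=0$, PSPACE-complete for $k=1$, and NEXP-complete for every fixed $k\ge2$.

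## 1 Introduction

Non-monotonic logics describe reasoning in which new facts can overturn old conclusions. In Reiter's default logic [19], this happens through rules $\frac{\alpha:\beta}{\gamma}$, which derive $\gamma$ from $\alpha$ as long as $\beta$ is consistent with what is believed. Deciding whether such rules admit a stable extension is $\Sigma_2^{\mathrm P}$-complete [9].

Fichte, Meier, and Schindler [7] measure the distance of a theory from a simpler class by the size of a *strong backdoor*. For their target class MONOTONE, a backdoor must contain every variable that occurs negated. Its size is therefore a syntactic measure of how non-monotonic a theory is. Two theories that draw the same conclusions from all facts may nevertheless have backdoors of very different sizes. This raises a question: *what is the smallest backdoor of any equivalent theory, and which property of the reasoning does it measure?*

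For Boolean circuits, Markov [14] answered the analogous question. A function needs exactly $\lceil\log(\delta+1)\rceil$ negation gates, where $\delta$ is the largest number of times it decreases along a chain of inputs. We will see that one backdoor assignment plays the part of one negation gate. This suggests that about $\log\log n$ backdoor variables should always suffice. The suggestion is wrong, because a default theory cannot tell a given fact from one it has derived.

**Related Work.** Our notion of equivalence is the default logic form of relativised uniform equivalence with projection [5, 15]. Eiter et al. [4] and Pührer et al. [18] characterise when negation can be removed entirely from a logic program under related equivalences. We determine how much of it must remain. Marek, Treur, and Truszczyński [13] characterise the families of extensions of default theories, without restricting backdoors.

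Arc colourings go back to Harner and Entringer [10]; see also [17]. One of our lower bounds applies the Sperner capacity of the cyclic triangle [1, 3], whose consequence for chromatic numbers was drawn by Simonyi and Tóth [21]. The three-rule cycle used there resembles the standard counterexample to the rule Loop of Kraus, Lehmann, and Magidor [12].

**Contribution.** We characterise exactly what theories with a backdoor of size $k$ can express (Theorem 1). For deterministic theories, we turn this into a formula for the optimal size (Theorem 2), with an analogue of Markov's theorem as a special case. We then determine the worst case up to an additive constant (Theorem 3), and show that its order of growth is already attained by acyclic programs (Theorem 4). These results are unconditional.

Finally, we classify backdoor detection up to equivalence for deterministic theories and every fixed $k$ (Theorem 5). In contrast, a smallest MONOTONE-backdoor of a theory as written can be found in linear time [7].

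## 2 Preliminaries

Logarithms have base 2, and $[d]=\{1,\dots,d\}$. For sets $I\subseteq M$, the *interval* $[I,M]$ consists of all $K$ with $I\subseteq K\subseteq M$. Formulas are in CNF, $\top$ is the empty conjunction, and $\bot$ is the empty clause. Inside a formula, a set of variables stands for its conjunction. $\mathrm{Th}$ denotes deductive closure.

### 2.1 Default Logic

A *theory* $T=\langle W,D\rangle$ consists of finite sets of formulas and of defaults. For a set $E$ of formulas, let $\Gamma(E)$ be the least deductively closed superset of $W$ that contains $\gamma$ whenever $\frac{\alpha:\beta}{\gamma}\in D$, $\alpha\in\Gamma(E)$, and $E\not\models\neg\beta$. By an *extension* we always mean a consistent set $E$ with $E=\Gamma(E)$. Every extension is the deductive closure of $W$ and some conclusions [19].

**Backdoors.** A clause is *monotone* if it has no negative literal. It is *positive-unit* if, in addition, it has at most one literal. A *reduct* with respect to a set $B$ of variables treats each $x\in B$ in one of three ways: it sets $x$ to true, sets $x$ to false, or deletes both literals of $x$. The set $B$ is a *strong $\mathcal F$-backdoor* if all formulas in all $3^{|B|}$ reducts belong to $\mathcal F$ [7].

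As in [7], the classes HORN, KROM, MONOTONE, and POSITIVE-UNIT are closed under deleting clauses and literals. In particular, they admit the empty clause. Hence $B$ is a strong backdoor exactly if deleting all literals over $B$ leads into the target class.

**Programs.** We write $x\leftarrow y_1,\dots,y_a,\mathrm{not}\ z_1,\dots,\mathrm{not}\ z_b$ for the default
$$\frac{y_1\wedge\dots\wedge y_a:\neg z_1\wedge\dots\wedge\neg z_b}{x},$$
where $x$ is a variable or $\bot$. A *program* is a theory with $W=\emptyset$ and only such defaults. Its extensions are the deductive closures of its stable models, also after facts are added [8]. Programs are both HORN and KROM theories.

A program is *acyclic* if it has no head $\bot$ and its variables can be ordered so that every head comes after all variables of its body. Such a program has exactly one extension for every set of facts. A Boolean circuit translates into an acyclic program with one variable per gate.

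### 2.2 Arc Colourings

The *arc-chromatic number* $c(G)$ of a loopless digraph $G$ is the least number of colours for its arcs such that consecutive arcs $u\to v\to w$ receive different colours. A map $\lambda$ from vertices to subsets of a set $\Omega$ is *proper* if $\lambda(u)\not\subseteq\lambda(v)$ for every arc $u\to v$.

**Proposition 1** ([10]). *A proper map into the subsets of $\Omega$ exists if and only if $c(G)\le|\Omega|$.*

*Proof.* Given a colouring, let $\lambda(u)$ be the set of colours of the arcs leaving $u$. Given $\lambda$, colour $u\to v$ with an element of $\lambda(u)\setminus\lambda(v)$. ∎

## 3 Strong Backdoors up to Equivalence

Fix a set $V$ of $n\ge1$ *visible* variables. All other variables are *hidden*.

**Definition 1 (Behaviour).** The *behaviour* of $T=\langle W,D\rangle$ is
$$R=\{(I,E\cap V)\mid I\subseteq V\text{ and }E\text{ is an extension of }\langle W\cup I,D\rangle\}.$$
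Theories with the same behaviour are *equivalent*. We write $\mathrm{bd}(T,V)$ for the least size of a strong MONOTONE-backdoor of a theory equivalent to $T$.

Adding members of an extension $E$ to the knowledge base does not change $\Gamma(E)$. Thus every behaviour satisfies
$$(I,M)\in R\text{ and }K\in[I,M]\quad\Longrightarrow\quad(K,M)\in R.\tag{1}$$
The first lemma provides a converse.

**Lemma 1.** *Given a circuit that maps each $u\in\{0,1\}^m$ to sets $I_u\subseteq M_u\subseteq V$, one can construct in polynomial time a program with behaviour $\{(I,M_u)\mid u\in\{0,1\}^m,\ I\in[I_u,M_u]\}$.*

*Proof.* Guess $u$ by the rules $b_i\leftarrow\mathrm{not}\ b_i'$ and $b_i'\leftarrow\mathrm{not}\ b_i$. Evaluate the circuit to obtain hidden variables $i_x$ and $m_x$ that express $x\in I_u$ and $x\in M_u$. For every $x\in V$, add
$$ok_x\leftarrow x,\qquad ok_x\leftarrow\mathrm{not}\ i_x,\qquad x\leftarrow go,m_x,\qquad \bot\leftarrow x,\mathrm{not}\ m_x.$$
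Finally add $go\leftarrow\{ok_x\mid x\in V\}$ and $\bot\leftarrow\mathrm{not}\ go$.

No visible variable can be derived before $go$. So $go$ is derived from the facts $I$ exactly if $I_u\subseteq I$. The rules with head $\bot$ retain the guess $u$ exactly if $I\in[I_u,M_u]$, and the visible part of the extension is then $M_u$. ∎

By (1) and Lemma 1, every nonempty behaviour is that of a program. The empty behaviour is that of $\bot\leftarrow$. Hence the optimal HORN- and KROM-backdoors are empty, and our question concerns the other two target classes.

Let $B$ be a strong MONOTONE-backdoor of $\langle W,D\rangle$, and let $\Omega=\{0,1\}^B$. For $\theta\in\Omega$, let $\hat\theta$ extend $\theta$ by setting all other variables to true. Put
$$\sigma(E)=\{\theta\in\Omega\mid\hat\theta\models E\}.$$
For $I\subseteq V$ and $S\subseteq\Omega$, let $E(I,S)$ be the least deductively closed superset of $W\cup I$ that is closed under the rule "from $\alpha$ infer $\gamma$" for every $\frac{\alpha:\beta}{\gamma}\in D$ such that $\hat\theta\models\beta$ for some $\theta\in S$. Minimality gives
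$$I\subseteq E(I',S')\text{ and }S\subseteq S'\quad\Longrightarrow\quad E(I,S)\subseteq E(I',S').\tag{2}$$

**Lemma 2.** *The extensions of $\langle W\cup I,D\rangle$ are exactly the sets $E(I,S)$ with $\sigma(E(I,S))=S\ne\emptyset$.*

*Proof.* Let $E$ be the deductive closure of $W\cup I$ and some conclusions. Variables outside $B$ occur only positively in these generators and in every justification $\beta$. Setting those variables to true therefore preserves models. So $E$ is consistent exactly if $\sigma(E)\neq\emptyset$, and $E\not\models\neg\beta$ exactly if $\hat\theta\models\beta$ for some $\theta\in\sigma(E)$. Thus $\Gamma(E)=E(I,\sigma(E))$. All extensions and all sets $E(I,S)$ have the assumed form, and the lemma follows. ∎

Each extension thus carries a set of backdoor assignments as a label. The next definition collects all constraints on these labels.

**Definition 2 (Labelling).** Let $\Omega$ be a finite set, and let $R$ be a set of pairs $(I,M)$ with $I\subseteq M\subseteq V$. An *$\Omega$-labelling* of $R$ is a set $Q$ of triples $(I,M,S)$, with $\emptyset\ne S\subseteq\Omega$, whose projection to the first two components is $R$. For all $(I,M,S),(I',M',S')\in Q$, we require:

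- **(L1)** If $I\subseteq M'$ and $S\subseteq S'$, then $S=S'$ and $M\subseteq M'$.
- **(L2)** If $S=S'$ and $I\subseteq K\subseteq M'$, then $(K,M'',S)\in Q$ for some $M''$.
- **(L3)** If $S'=\Omega$ and $K\subseteq M'$, then $(K,M'',\Omega)\in Q$ for some $M''$.

**Theorem 1.** *For every $k\ge0$, the following are equivalent.*

1. *$R$ is the behaviour of a theory with a strong MONOTONE-backdoor of size at most $k$.*
2. *$R$ is the behaviour of a theory with a strong POSITIVE-UNIT-backdoor of size at most $k$.*
3. *$R$ has an $\Omega$-labelling with $|\Omega|=2^k$.*

*Proof.* Statement 2 trivially implies Statement 1.

Assume Statement 1. Pad the backdoor to size $k$ with unused variables, and let
$$Q=\{(I,E(I,S)\cap V,S)\mid\sigma(E(I,S))=S\neq\emptyset\}.$$
By Lemma 2, $Q$ projects to $R$. Note that $\sigma$ reverses inclusions. In (L1), implication (2) gives $E(I,S)\subseteq E(I',S')$, whence $M\subseteq M'$ and $S'\subseteq S$. In (L2), it gives $E(I,S)\subseteq E(K,S)\subseteq E(I',S)$, whence $\sigma(E(K,S))=S$. In (L3), it gives $E(K,\Omega)\subseteq E(I',\Omega)$, whence $\sigma(E(K,\Omega))=\Omega$. This proves Statement 3.

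Now assume Statement 3. Identify $\Omega$ with the assignments to a set $B$ of $k$ hidden variables. Let $\tau_\theta$ be the conjunction of literals describing $\theta$, let $\kappa_\theta$ be the clause equivalent to $\neg\tau_\theta$, and let $a_\theta$ be a further hidden variable. Put
$$A_S=\bigwedge_{\theta\in S}a_\theta,\qquad Z_S=\bigwedge_{\theta\notin S}\kappa_\theta.$$
Take $W=\emptyset$ and the following defaults:

- (a) $\dfrac{\top:\tau_\theta}{a_\theta}$ for every $\theta\in\Omega$;
- (b) $\dfrac{I\wedge A_S:\top}{M\wedge Z_S}$ for every $(I,M,S)\in Q$;
- (c) $\dfrac{K\wedge A_S\wedge Z_S:\top}{\bot}$ for all $S\ne\emptyset$ and $K\subseteq V$ such that no $(I,M,S)\in Q$ has $K\subseteq M$.

The set $B$ is a strong POSITIVE-UNIT-backdoor. Below we use that a consistent set of clauses $\kappa_\theta$ and variables outside $B$ entails no further formula of these two kinds.

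Let $(J,M,S)\in Q$ and $E=\mathrm{Th}(M\wedge A_S\wedge Z_S)$. Defaults (a) and (b) give $E\subseteq E(J,S)$. Conversely, $E$ contains $J$ and all $a_\theta$ with $\theta\in S$. If $E$ contains the prerequisite of the default (b) for $(I',M',S')$, then $I'\subseteq M$ and $S'\subseteq S$. By (L1), it also contains the conclusion. If $E$ contained the prerequisite of a default (c), that default would have the same $S$ and $K\subseteq M$, which is excluded. Hence $E=E(J,S)$. Since $\sigma(E)=S$, the pair $(J,M)$ belongs to the behaviour.

For the other inclusion, let $E=E(J,S)$ satisfy $\sigma(E)=S\ne\emptyset$. Then $a_\theta\in E$ exactly for $\theta\in S$, and $\kappa_\theta\in E$ exactly for $\theta\notin S$. As $E$ is consistent, there is no default (c) for $J$ and $S$. So some $(I',M',S)\in Q$ has $J\subseteq M'$.

If $S=\Omega$, then (L3) supplies a triple $(J,M,S)\in Q$. Otherwise some clause $\kappa_\theta$ was derived, so some default (b) was applied. Let the first one belong to $(I'',M'',S'')$. Its prerequisite shows that $I''\subseteq J$ and $S''\subseteq S$, and its conclusion shows that $S\subseteq S''$. Now (L2) supplies a triple $(J,M,S)\in Q$. In both cases $E\cap V=M$ by the first inclusion, so $(J,E\cap V)\in R$. ∎

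**Corollary 1.** *Every theory satisfies $\mathrm{bd}(T,V)\le\lceil\log n\rceil+1$.*

*Proof.* Take $\Omega\supseteq V\times\{0,1\}$ of size $2^{\lceil\log n\rceil+1}$. Label $(I,M)$ with $(M\times\{1\})\cup((V\setminus M)\times\{0\})$. Different sets $M$ receive incomparable labels, which gives (L1). Property (1) gives (L2), and (L3) is vacuous. ∎

**Remark.** Take 70 different sets $M$, and label all pairs $(I,M)$ with $I\subseteq M$ by a 4-element subset of $[8]$ that identifies $M$. Theorem 1 yields a theory with 70 extensions and a backdoor of size 3. By Lemma 2 with $B=\emptyset$, each of its 27 reducts has at most one extension. Hence Lemma 4 in the arXiv version of [7], which recovers all extensions from those of the reducts, does not hold as stated. We do not use it.

A theory is *deterministic* if its behaviour is the graph of a partial function $C$. By (1), $C$ is then constant on $[I,C(I)]$, and in particular $C(C(I))=C(I)$. Call an interval *steady* if $C$ is defined on all of it and is inclusion-monotone on it.

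**Definition 3 (Retraction digraph).** Let $T$ be deterministic. The vertices of $G_T$ are the members of $\operatorname{dom}C$ and two further vertices $\mathsf s,\mathsf t$. For $I,J\in\operatorname{dom}C$, the arcs are:

- $I\to J$ if $I\subseteq C(J)$ and $[I,C(J)]$ is not steady;
- $\mathsf s\to J$ if $[\emptyset,C(J)]$ is not steady;
- $I\to\mathsf t$, and also $\mathsf s\to\mathsf t$.

This digraph has no loops. For $I,J\in\operatorname{dom}C$, we will often use that
$$I\subseteq C(J)\text{ and }C(I)\not\subseteq C(J)\quad\Longrightarrow\quad I\to J.\tag{3}$$

**Theorem 2.** *Every deterministic theory satisfies $\mathrm{bd}(T,V)=\lceil\log c(G_T)\rceil$.*

*Proof.* By Theorem 1 and Proposition 1, it suffices to show, for nonempty $\Omega$, that an $\Omega$-labelling exists exactly if $G_T$ has a proper map into the subsets of $\Omega$.

Given a labelling $Q$, choose $\lambda(I)$ with $(I,C(I),\lambda(I))\in Q$. Put $\lambda(\mathsf s)=\Omega$ and $\lambda(\mathsf t)=\emptyset$. Suppose that $I\subseteq C(J)$ and $\lambda(I)\subseteq\lambda(J)$. By (L1), the two labels are equal. By (L2), every member of $[I,C(J)]$ occurs in $Q$ with this label. By (L1) again, the interval is steady. Likewise, $\lambda(J)=\Omega$ implies by (L3) and (L1) that $[\emptyset,C(J)]$ is steady. Since labels are nonempty, $\lambda$ is proper.

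Conversely, choose a proper map $\lambda$ that maximises $\sum_v|\lambda(v)|$. For $I,J\in\operatorname{dom}C$, we claim that
$$I\subseteq C(J),\ \lambda(I)\subseteq\lambda(J)\quad\Longrightarrow\quad[I,C(J)]\text{ is steady and }\lambda(I)=\lambda(J).\tag{4}$$
Steadiness holds because $I\to J$ is not an arc. It gives $C(I)\subseteq C(C(J))=C(J)$. Subintervals of steady intervals are steady, so every in-neighbour of $I$ is an in-neighbour of $J$. Enlarging $\lambda(I)$ to $\lambda(J)$ therefore keeps $\lambda$ proper, and maximality proves (4). Moreover, the arcs into $\mathsf t$ force $\lambda(J)\neq\emptyset$. If $\lambda(J)=\Omega$, then $\mathsf s\to J$ is not an arc, so $[\emptyset,C(J)]$ is steady.

Call $(I,J)$ a *witness* for $(K,S)$ if $J\in\operatorname{dom}C$, $\lambda(J)=S$, $I\subseteq K\subseteq C(J)$, and one of the following holds:

- $I\in\operatorname{dom}C$ and $\lambda(I)=S$;
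- $I=\emptyset$ and $S=\Omega$.

The interval $[I,C(J)]$ is then steady, so $C(K)$ is defined and contained in $C(J)$. Let $Q$ consist of all $(K,C(K),S)$ such that $(K,S)$ has a witness. It projects to the behaviour, because $(J,J)$ witnesses $(J,\lambda(J))$.

Consider $(K,S)$ and $(K',S')$ with witnesses $(I,J)$ and $(I',J')$. The witnesses required in (L2) and (L3) are $(I,J')$ and $(\emptyset,J')$, respectively. For (L1), suppose that $K\subseteq C(K')$ and $S\subseteq S'$. Then
$$I\subseteq K\subseteq C(K')\subseteq C(J').$$
If $S\neq\Omega$, then (4) shows that $S=S'$ and that $[I,C(J')]$ is steady. If $S=\Omega$, the same holds because $\lambda(J')=\Omega$. Hence $C(K)\subseteq C(C(K'))=C(K')$. ∎

## 4 Backdoor Size

We first consider theories whose conclusions are separate from their inputs. Let $V$ be the disjoint union of $X$ and $Y$. We say that $T$ *computes* $f\colon2^X\to2^Y$ if it is deterministic and $C(I)=I\cup f(I\cap X)$ for all $I\subseteq V$. A *decrease* on a chain $X_0\subseteq X_1\subseteq\cdots$ is an index $i$ with $f(X_i)\not\subseteq f(X_{i+1})$. Let $\delta\le n$ be the largest number of decreases on a chain.

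**Corollary 2.** *If $T$ computes $f$, then $\mathrm{bd}(T,V)=\lceil\log\log(\delta+2)\rceil$.*

*Proof.* Let $g(I)$ be the largest number of decreases on a chain of subsets of $I\cap X$. Put $g(\mathsf s)=0$ and $g(\mathsf t)=\delta+1$. An interval that is not steady contains sets $K\subseteq K'$ with $f(K\cap X)\not\subseteq f(K'\cap X)$. Since $C(J)\cap X=J\cap X$, the value of $g$ strictly increases along every arc. So $G_T$ maps homomorphically to the transitive tournament on $\delta+2$ vertices.

It also contains this tournament. Take a chain with $\delta$ decreases, and use $X_0$, the sets $X_{i+1}$ for all decreases $i$, and $\mathsf t$.

The tournament has arc-chromatic number $\lceil\log(\delta+2)\rceil$. Indeed, a proper map must be injective, and listing distinct sets by non-increasing size gives a proper map. Now apply Theorem 2. ∎

For example, a theory computing the parity of 500 inputs has $\delta=250$, so its optimal backdoor has exactly three variables. Without the separation of inputs and conclusions, the optimum can be exponentially larger than Corollary 2 allows.

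**Theorem 3.** *For every positive multiple $n$ of 3, there is a deterministic program with $n$ rules, $n$ visible variables, and no hidden variables such that $\mathrm{bd}(T,V)>\log n-3$.*

*Proof.* Let $n=3\ell$. For $j\in[\ell]$ and $a\in\mathbb F_3$, take the rule
$$x_{j,a+1}\leftarrow x_{j,a},\ \mathrm{not}\ x_{j,a+2}.$$
Every set of facts gives a unique extension. If $x_{j,a}$ is the only fact of block $j$, then $x_{j,a+1}$ is added. Otherwise the block is unchanged.

For $u\in\mathbb F_3^\ell$, let $I_u=\{x_{j,u_j}\mid j\in[\ell]\}$. The sets $C(I_u)$ are distinct and have equal size. Further, $I_u\subseteq C(I_v)$ whenever $u-v\in\{0,1\}^\ell$. If also $u\neq v$, then $I_u\to I_v$ by (3).

We bound the independent sets by the polynomial argument for the cyclic triangle [1, 3]. Let $F\subseteq\mathbb F_3^\ell$ be such that the vertices $I_u$, $u\in F$, span no arc. For $v\in F$, put $P_v(z)=\prod_j(z_j-v_j+1)$. Then $P_v(v)=1$. For every other $u\in F$, some $u_j-v_j$ equals 2, so $P_v(u)=0$. These multilinear polynomials are therefore linearly independent, and $|F|\le2^\ell$.

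A proper map into the subsets of an $N$-element set partitions the $3^\ell$ vertices $I_u$ into at most $2^N$ independent sets. Hence $c(G_T)\ge\ell\log(3/2)>n/8$, and Theorem 2 applies. ∎

This program uses recursion through negation. We now show that $\Omega(\log n)$ backdoor variables can be necessary even without any recursion. The program will use a linear hash of the facts read so far to decide which facts to read next.

Let $r\ge1$ and $d=2r^2+2r$, and choose a prime $p$ with $2d<p\le4d$. For $j\in[d]$, define the linear form
$$h_j(u)=\sum_{i<j}\frac{u_i}{i+j}\qquad(u\in\mathbb F_p^d).$$
Recall that every square submatrix of the Cauchy matrix $(1/(i+j))_{i,j\in[d]}$ over $\mathbb F_p$ is nonsingular.

**Lemma 3.** *If $F\subseteq\mathbb F_p^d$ has density greater than $2^{-r}$, then there are $u,v\in F$ and $i\in[d-1]$ such that $h_{i+1}(u)\ne h_{i+1}(v)$, and every $j\neq i$ satisfies $h_j(u)\ne h_j(v)$ or $u_j=v_j$.*

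*Proof.* We use a density increment argument. For $e\geq0$ and $Z\subseteq[d]$, a *cell* of type $(e,Z)$ is a nonempty affine subspace obtained by prescribing $u_1,\dots,u_e$ and, for every $z\in Z$, both $u_z$ and $h_z(u)$. Its *window* is $\{e+1,\dots,e+2r\}$. The type is *admissible* if
$$|Z|\le r,\qquad e\le2r\,|Z\cap[e]|,\qquad Z\text{ is disjoint from the window}.$$
The first two conditions ensure that the window lies in $[d]$. A type satisfying them can be made admissible by increasing $e$: while the window meets $Z$, move $e$ to an element of the intersection.

Among the cells of admissible type in which $F$ has density greater than $2^{|Z|-r}$, choose a cell $A$ with $|Z|$ maximal. The whole space, with type $(0,\emptyset)$, is a candidate. Densities are at most 1, so $|Z|<r$. Call $j\in[d]$ *free* if $j\ge e+2$ and $j\notin Z$. In particular, $e+2$ is free.

*For free $j$, the form $h_j$ is not constant on $A$.* Otherwise it is a linear combination of the forms defining $A$. Restrict all coefficient vectors to the window. The prescribed coordinate forms vanish there, and so does $h_z$ for $z\le e$. The remaining forms $h_z$ have $z>e+2r$ and give fewer than $r$ rows of the Cauchy matrix. There are two cases.

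- If $j>e+r$, then $h_j$ is one more Cauchy row on the first $r$ columns of the window. This contradicts linear independence.
- If $j\le e+r$, then $h_j$ vanishes on the last $r$ columns. So all the remaining forms have coefficient zero in the combination, and $h_j$ vanishes on the whole window. But its coefficient at $e+1$ is nonzero.

Thus, for free $j$, each value of $h_j$ is taken on a $1/p$ fraction of $A$.

*Each such value is taken on less than a $2/p$ fraction of $F\cap A$.* Otherwise, prescribing that value gives a subspace in which $F$ has density greater than $2^{|Z|+1-r}$. Add $j$ to $Z$, and increase $e$ to restore admissibility. The subspace is partitioned into cells of the new type, and in one of them $F$ has at least the average density. This contradicts the choice of $A$.

Choose $u,v\in F\cap A$ independently and uniformly. For each free $j$, the probability that $h_j(u)=h_j(v)$ is less than $2/p$. Since $2d<p$, some pair has $h_j(u)\ne h_j(v)$ for all free $j$. Every other coordinate except $i=e+1$ is prescribed in $A$. ∎

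**Theorem 4.** *For infinitely many $n$, there is an acyclic program of size polynomial in $n$, with $n$ visible variables, such that $\mathrm{bd}(T,V)>\frac16\log n-2$.*

*Proof.* For each *level* $j\in[d]$ and each $a\in\mathbb F_p$, introduce a *register* $(j,a)$ of $p$ visible variables. Then $n=dp^2\le16d^3\le2^{10}r^6$.

A set $I$ of facts recursively determines a vector $u$: let $u_j$ be the number of facts in register $(j,h_j(u))$, modulo $p$. The program derives all variables of all registers $(j,a)$ with $a\neq h_j(u)$. To do so, it computes $h_j(u)$ by a polynomial-size circuit that reads only levels below $j$. The selected registers receive no derived variables, so this computation is correct. The program is acyclic.

For $u\in\{0,\dots,p-1\}^d$, let $I_u$ consist of the first $u_j$ variables of register $(j,h_j(u))$, for every $j$. The vector determined by $I_u$ is $u$.

Let $u,v,i$ be as in Lemma 3, where by symmetry $u_i\le v_i$. At every level $j$, either $h_j(u)\neq h_j(v)$ or $u_j\le v_j$. Hence $I_u\subseteq C(I_v)$. Register $(i+1,h_{i+1}(v))$ is contained in $C(I_u)$ but not in $C(I_v)$. So $I_u\to I_v$ by (3).

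Every independent set thus contains at most a $2^{-r}$ fraction of the vertices $I_u$. Proposition 1 gives $c(G_T)\ge r$, and Theorem 2 gives $\mathrm{bd}(T,V)\ge\log r\ge(\log n-10)/6$. ∎

## 5 Backdoor Detection

For fixed $k$, we consider the following problem. By Theorem 1, it is the same for both target classes.

> **Problem:** $\mathrm{EqDetect}_k$
> **Input:** A CNF default theory $T$ and a set $V$ of visible variables.
> **Question:** Is $\mathrm{bd}(T,V)\le k$?

Our reduction starts from colouring. A graph is *locally presented* if its vertex set is $\{0,1\}^m$ and it is given by a circuit that lists the neighbours of a vertex. The next lemma is a routine variant of known results on succinct graphs.

**Lemma 4.** *For locally presented graphs whose degree is bounded by a suitable constant depending on $q$, $q$-colourability is PSPACE-hard for $q=2$ and NEXP-hard for every fixed $q\ge3$.*

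*Proof.* For $q=2$, take a deterministic polynomial-space machine that, on acceptance, idles in a unique configuration. Join each pair (configuration, time) to its successor, up to an exponential time bound. This gives a forest of bounded degree. Subdivide every edge, and then join the initial pair to the accepting pair with maximal time. An odd cycle arises exactly if the machine accepts. PSPACE is closed under complement, so hardness follows.

For $q\ge3$, we use that 3-colourability of graphs given by an adjacency circuit is NEXP-complete [16]. Add $q-3$ universal vertices. Replace each vertex $u$ by a sequence of copies $(u,w)$, one for each vertex $w$. Force consecutive copies to have equal colours by joining both to a fresh $(q-1)$-clique. For every edge $uw$, join $(u,w)$ to $(w,u)$. The degree is now at most $2q-1$.

In both cases neighbours are computable in polynomial time, and unused strings become isolated vertices. ∎

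**Theorem 5.** *On deterministic theories, $\mathrm{EqDetect}_k$ is*

1. *$\Pi_3^{\mathrm P}$-complete for $k=0$,*
2. *PSPACE-complete for $k=1$, and*
3. *NEXP-complete for every fixed $k\ge2$.*

*Statements 1 and 3 also hold for arbitrary theories. Hardness in Statements 2 and 3 holds already for deterministic programs.*

*Proof.* **Membership.** Whether $(I,M)$ belongs to the behaviour $R$ is in $\Sigma_2^{\mathrm P}$: guess the conclusions that generate an extension and verify them with an NP oracle [20]. For every fixed $k$, we can therefore compute $R$, guess a labelling, and check it in nondeterministic exponential time.

For $k=0$, the only candidate labelling is $R\times\{\Omega\}$. Condition (L1) is then a $\Pi_2^{\mathrm P}$ statement, while (L2) and (L3) are $\Pi_3^{\mathrm P}$ statements.

For $k=1$ and deterministic $T$, consider the graph whose vertices are the arcs of $G_T$, with consecutive arcs adjacent. By Theorem 2, we must test whether it is bipartite. Adjacency is decidable in polynomial space, and an odd closed walk can be guessed step by step. Savitch's theorem gives membership in PSPACE.

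**Hardness for $k=0$.** Consider $\forall X\exists Y\forall Z\,\varphi$ with $\varphi$ in DNF. Take fresh variables $w,g$ and put $V=X\cup\{w\}$. Let $W$ contain the clause $w\to g$ and, for every term $\tau$ of $\varphi$, the clause $\tau\to g$. Use the defaults
$$\frac{\top:\neg x}{\neg x}\quad(x\in X),\qquad\frac{\top:y}{y},\ \ \frac{\top:\neg y}{\neg y}\quad(y\in Y),\qquad\frac{\top:\neg g}{\bot}.$$
Without the last default, the extensions for the facts $I$ complete $I\cap X$ to an assignment and choose any assignment to $Y$. All of them have visible part $I$. The last default retains exactly those that entail $g$.

So $C$ is the identity on its domain, and $I$ is in the domain exactly if $w\in I$ or $\exists Y\forall Z\,\varphi$ holds under $I\cap X$. Condition (L1) always holds. Since $V$ is in the domain, (L2) and (L3) hold together exactly if $C$ is total, that is, if the quantified formula is true.

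**Hardness for $k\ge1$.** Put $N=2^k$ and $q=\binom N{N/2}$. Then $q=2$ for $k=1$, and $q\ge6$ otherwise. Let $H$ be an instance from Lemma 4.

We first replace $H$ by an oriented graph $H'$, using an explicit form of the familiar blow-up argument for removing short cycles (cf. [6]). The vertices of $H'$ are the pairs $(u,x)$, where $u$ is a vertex of $H$ and $x\in\mathbb F_2^{2N+1}$. For each edge $uv$ with $u<v$, put $(u,x)\to(v,y)$ if $\langle x,y\rangle=0$, and the reverse arc otherwise.

If $H$ is $q$-colourable, identify the colours with the $N/2$-element subsets of $[N]$. This gives a proper map on $H'$.

Conversely, suppose that $c(H')\le N$, and take a proper map into the subsets of $[N]$. For each $u$, some set $S_u$ is assigned to at least $2^{N+1}$ copies of $u$. The inner product is not constant on a product of two subsets of $\mathbb F_2^{2N+1}$ of this size. Otherwise their difference sets would span orthogonal subspaces, each of dimension at least $N+1$. For adjacent $u,v$, arcs therefore run in both directions between the chosen copies, so $S_u$ and $S_v$ are incomparable. The subsets of $[N]$ can be partitioned into $q$ chains [2]. Colouring $u$ by the chain containing $S_u$ shows that $H$ is $q$-colourable.

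It remains to realise $H'$ by a program. Its vertices are the bit strings of some length $m$, and its in-degree is bounded by a constant $\Delta$. We use the superimposed code of Kautz and Singleton [11]. Let $p$ be the least prime above $(\Delta+1)m$, and let $V$ consist of two disjoint copies of $\mathbb F_p^2$. Read a vertex $u$ of $H'$ as the coefficient vector of a polynomial of degree less than $m$. Let $I_u$ and $I'_u$ be the graph of this polynomial in the first and second copy, and put
$$M_v=I_v\cup I'_v\cup\bigcup_{u\to v}I_u.$$
The graphs of distinct polynomials share fewer than $m$ points. Hence $I_u\subseteq M_v$ exactly if $u=v$ or $u\to v$. The second copy ensures that $M_u\not\subseteq M_v$ for $u\ne v$.

As $H'$ has no pair of opposite arcs, the intervals $[I_u,M_u]$ are pairwise disjoint. Lemma 1 yields, in polynomial time, a deterministic program $T$ with $C(I)=M_u$ on $[I_u,M_u]$ and $C$ undefined elsewhere.

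By (3), $G_T$ contains a copy of $H'$ on the vertices $I_u$. So $c(G_T)\le N$ implies that $H$ is $q$-colourable. Conversely, an arc from a member of $[I_u,M_u]$ to a member of $[I_v,M_v]$ requires $u\neq v$ and $I_u\subseteq M_v$, hence $u\to v$. A proper map on $H'$ by $N/2$-element sets therefore extends to $G_T$: use the set of $u$ throughout $[I_u,M_u]$, and put $\lambda(\mathsf s)=[N]$ and $\lambda(\mathsf t)=\emptyset$.

By Theorem 2, $\mathrm{bd}(T,V)\le k$ if and only if $H$ is $q$-colourable. ∎

## 6 Conclusion

Up to equivalence, the MONOTONE- and POSITIVE-UNIT-backdoors of a deterministic theory measure the arc-chromatic number of its retractions. For theories that compute a function, this reduces to Markov's count of decreases. In general it does not, even for acyclic programs.

Three questions remain open. First, for theories that are not deterministic, we only know that $\mathrm{EqDetect}_1$ is PSPACE-hard and in NEXP. Second, for acyclic programs, the factor in front of $\log n$ lies between $1/6$ and $1$. Third, the theories built in Theorem 1 may have exponential size, so our upper bounds do not by themselves speed up backdoor evaluation. It would be interesting to determine the optimum when the rewriting must have polynomial size.
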